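# The Exact Price of Robustness in Online Lead-Time Quotation with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much reward a lead-time quotation policy must give up under a correct demand forecast if it has to earn a fraction $r$ of the offline optimum under every forecast. We construct a family of hard instances, *burst trains*, and an algorithm, SurplusBand, that matches them exactly. The match holds for every patience limit $\ell$ and every feasible $r$, for deterministic and for randomized policies. It covers consistency, additive loss, and the scale-dependent guarantees between them. For large $\ell$, the optimal guarantee has a closed form. At $r=1/2$, the optimal consistency is $0.896$, against $0.707$ guaranteed by Q-FRACwP, and the optimal additive loss is $0.117\ell^2$, against $84.7\ell^2$ guaranteed by AdaSwitch. A variant keeps the asymptotically optimal additive loss and also has a smaller prediction-error coefficient than AdaSwitch.

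## 1. Introduction

An online algorithm that receives a forecast is usually judged by two numbers (Purohit et al. 2018, Lykouris and Vassilvitskii 2021). Its *consistency* is the fraction of the offline optimum that it earns when the forecast is correct. Its *robustness* is the fraction that it earns whatever the forecast. Chen et al. (2025) show that instance size matters as well. When past decisions have bounded influence on the future, their AdaSwitch meta-algorithm nearly preserves the ratio of a given online algorithm and loses only an additive constant under a correct forecast. They ask whether its dependence on prediction error, instance scale, and robustness slack can be improved.

This paper settles the dependence on scale and robustness for their first application, online lead-time quotation (OLTQ). Let $\ell$ be the patience limit, $\eta$ the best deterministic ratio without predictions, and $r<\eta$ a robustness target. Q-FRACwP (Huo and Cheung 2026) has a consistency guarantee $\beta(r)$ that tends to $\sqrt{1-r}$ as $\ell$ grows. With prediction error $\varphi$, AdaSwitch satisfies (Chen et al. 2025, Theorem 5)

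$$
\mathrm{Alg}\ \ge\ \max\Big\{r\,\mathrm{Opt},\ \mathrm{Opt}-\frac{10\ell^2+7\eta\ell\varphi}{\eta-r}\Big\}.\tag{1}
$$

Their hybrid of the two earns at least $\max\{\beta(r)\mathrm{Opt},\ \mathrm{Opt}-10\ell^2/(\eta-r)\}$ under a perfect prediction. We find the best function of $\mathrm{Opt}$ that can replace this expression.

### 1.1. Our Contributions

**Hard Instances.** Section 4 constructs burst trains. On each train, an explicit recursion bounds the reward of every $r$-robust policy, even one that is given the train as its prediction.

**An Exactly Matching Algorithm.** Section 5 shows that burst trains are the only obstruction. Consider any guarantee $\mathrm{Alg}\ge\psi(\mathrm{Opt})$ under perfect predictions, with $\psi$ nondecreasing and $1$-Lipschitz. If some $r$-robust policy meets it, then so does SurplusBand, which does not know $\psi$. This gives the exact consistency–robustness frontier and the exact minimax additive loss for every $\ell$.

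**A Closed Form at Every Scale.** Section 6 solves the recursion for large $\ell$, where randomization no longer helps to leading order. For a target $\epsilon$ below the limiting ratio $(\sqrt5-1)/2$, the optimal loss is $[(\sqrt5-2)\ln(1/\epsilon)+O(1)]\ell^2$. The optimal consistency exceeds the target by $\Theta(\sqrt\epsilon)$, whereas $\beta(r)$ exceeds it by $\Theta(\epsilon)$.

**Prediction Errors.** For large $\ell$, a deterministic variant attains the optimal leading constant in the additive loss. It also replaces the factor $7\eta\approx4.33$ in (1) by $1$. We do not show that this error coefficient is optimal.

## 2. Related Work

**Lead-Time Quotation.** Keskinocak et al. (2001) introduce the model, the threshold policy Q-FRAC, and an optimal offline rule. Zheng et al. (2014) give an optimal deterministic policy without predictions. Fiat et al. (2008) study essentially the same problem as admission of latency-sensitive packets to a queue, and prove that the golden ratio is tight. The queue view and the use of repeated bursts as an adversary come from this literature.

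Huo and Cheung (2026) introduce predictions and prediction-dependent thresholds, and also give upper bounds on consistency and competitiveness. We rely on their work only through its abstract and the restatement of its guarantee by Chen et al. (2025). We make no comparison with their upper bounds, and all our statements concern the model as formulated by Chen et al.

**Learning-Augmented Problems.** Exact consistency–robustness frontiers are known for ski rental (Wei and Zhang 2020) and deterministic non-clairvoyant scheduling (Benomar and Perchet 2026). Li et al. (2023) follow advice only while accumulated reward covers a worst-case continuation, and SurplusBand applies the same principle. Elenter et al. (2024) show that Pareto-optimal algorithms can be brittle under small errors, which motivates Section 6.2. An additive $\log(1/\epsilon)$ term also appears in the guarantees of Harada et al. (2026) for TCP acknowledgment.

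**Admission with Lookahead.** Spencer et al. (2014) decide admissions in a stochastic queue by examining its future path. Our lookahead rule has a similar form, with a window whose length depends on the reward earned so far.

## 3. The Queue Formulation

### 3.1. Problem Setting

In period $t$, a number $e_t\in\{0,\dots,\ell\}$ of requests arrives. Each is immediately rejected or irrevocably given a free processing period, and each period can process one request. A request that arrives in period $s$ and is processed in period $t\ge s$ earns $[\ell-(t-s)]_+$. A period with $e_t=\ell$ is a *burst*.

A prediction $(e_t^*)$ is known from the start. Both sequences have finitely many nonzero entries and are fixed before the policy randomizes. Write $\mathrm{Alg}$ for the expected reward and $\mathrm{Opt}$ for the offline optimum. A policy is *$r$-robust* if $\mathrm{Alg}\ge r\,\mathrm{Opt}$ for every pair of sequences. Let $M$ be the last realized arrival period plus $\ell-1$, and let $\varphi=\sum_{t\le M}|e_t-e_t^*|$. This is the setting of (1).

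Let $G_t$ be the largest reward that can be collected in processing periods $1,\dots,t$. Let $O_t$ be the optimum when all arrivals after $t$ are removed. With $B=\ell(\ell+1)/2$,

$$
G_{t-1}\le G_t\le G_{t-1}+\ell,\qquad G_t\le O_t\le\min\{G_{t-1}+B,\ O_{t-1}+\ell e_t\}.\tag{2}
$$

Moreover, $G_t=G_{t-1}+\ell$ if $e_t\ge1$, and $O_t=G_{t-1}+B$ if $t$ is a burst.

A *queue path* is a sequence with $x_0=0$, $x_t\le\ell$, and
$$[x_{t-1}-1]_+\le x_t\le[x_{t-1}-1]_++e_t.$$
Here $x_t$ is the queue length after the admissions of period $t$. For $x\ge0$, define

$$
\rho(x)=\min\{\ell x,\ \ell+1-x\},\qquad F(x)=\sum_{j\ge0}\rho([x-j]_+).
$$

Thus $\rho(x)$ is one period's service reward less its waiting cost, and $F(x)$ is the reward from draining a queue of length $x$. The function $F$ has slope $\ell-n$ on $[n,n+1]$ for each integer $n\ge0$. Hence it is concave, increases on $[0,\ell]$, and equals $B$ on $[\ell,\ell+1]$.

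**Lemma 1.** *(a) Every policy induces a nonanticipating integer queue path $(X_t)$ such that its reward is at most $\sum_t\rho(X_t)$.*

*(b) Every deterministic nonanticipating rule that generates a real queue path $(x_t)$ can be implemented with expected reward $\sum_t\rho(x_t)$. The implementation is deterministic if the path is integer.*

All proofs appear in the electronic companion.

### 3.2. Surplus, Floor, and Ceiling

We treat two policy classes together. Set $K=\{1,\dots,\ell\}$ for deterministic policies and $K=[1,\ell]$ for randomized policies. Fix $r\in(0,1)$ and define

$$
\bar m=\ell+1-r\ell,\qquad m=\max\{x\in K:x\le\bar m\},
$$
$$
\Delta=F(m)-rB,\qquad D(x)=\sum_{j\ge0}[x-j-\bar m]_+ .
$$

A queue of length $\bar m$ earns exactly $r\ell$ per period. A longer queue falls short of that rate by a total of $D(x)$ while it drains to $\bar m$. The *surplus* of a queue path at the start of period $t$ is
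$$\sigma_t=\sum_{s<t}\rho(x_s)-rG_{t-1}.$$

**Definition 1 (Floor and ceiling).** For $\sigma\ge-\Delta$, let
$$
\theta(\sigma)=\min\{x\in K:F(x)\ge rB-\sigma\},\qquad h(\sigma)=\max\{x\in K:D(x)\le\sigma+\Delta\}.
$$

The floor $\theta$ protects against demand stopping after a burst, and the ceiling $h$ protects against bursts continuing. We have $\theta(\sigma)\le m\le h(\sigma)$. Both $\rho(\theta(\sigma))$ and $F(h(\sigma))$ are nondecreasing in $\sigma$.

## 4. Burst Trains

**Definition 2 (Burst train).** Let $\mathsf C$ denote one burst period, and let $\mathsf P$ denote a burst followed by a pause of $\ell-1$ empty periods. A *burst train* is a finite word over $\{\mathsf C,\mathsf P\}$ that ends in $\mathsf P$.

When $\Delta\ge0$, each word $\omega$ has a pair $(w(\omega),v(\omega))$. Start from $(0,0)$ and apply, letter by letter,

$$
\mathsf C:\ (w,v)\mapsto\big(w+\rho(\theta(w-rv)),\ v+\ell\big),\qquad
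\mathsf P:\ (w,v)\mapsto\big(w+F(h(w-rv)),\ v+B\big).\tag{3}
$$

Because $\rho(m)\ge r\ell$ and $F(m)\ge rB$, the quantity $w-rv$ never decreases, so the recursion is well defined.

**Theorem 1.** *If the class contains an $r$-robust policy, then $\Delta\ge0$. Every burst train $\omega$ has offline optimum $v(\omega)$. When $\omega$ is predicted perfectly, every $r$-robust policy in the class earns at most $w(\omega)$ on it.*

*Proof idea.* At a $\mathsf C$, the policy would like a queue of length one, but demand might stop, so it must reach the floor. At a $\mathsf P$, it would like to accept everything, but bursts might continue, so it must respect the ceiling.

As in (1), the policy is not told when arrivals end. A known horizon does not improve guarantees that must hold for every horizon: policies for growing horizons have a pointwise convergent subsequence, and its limit inherits their guarantees.

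## 5. The SurplusBand Algorithm

SurplusBand always admits requests up to the floor. It goes further only if the prediction says that the queue will clear within a window whose length is the ceiling. An optional reserve $\mu$ is withheld from the surplus when the ceiling is computed.

> **Algorithm 1: SurplusBand**
>
> **Input:** target $r$, policy class, prediction $(e_t^*)$, and reserve $\mu\in[0,\Delta]$.
>
> For $t=1,2,\dots$:
> 1. Compute $\sigma_t$, and set $\theta_t=\theta(\sigma_t)$ and $h_t=h(\sigma_t-\mu)$.
> 2. Set $z_t=\max_{k\in\{1,\dots,\ell\}}\big\{\min\{k,h_t\}-\sum_{s=t+1}^{t+k-1}e_s^*\big\}$.
> 3. Set $x_t=\min\big\{[x_{t-1}-1]_++e_t,\ \max\{\theta_t,z_t\}\big\}$ and implement it as in Lemma 1(b).

**Definition 3 (Profile).** A *profile* is a nondecreasing, $1$-Lipschitz function $\psi$ on $[0,\infty)$ with $\psi(0)\le0$. A policy *achieves* $\psi$ if $\mathrm{Alg}\ge\psi(\mathrm{Opt})$ whenever the prediction is perfect.

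Consistency $c$ is the profile $cv$, and additive loss $A$ is the profile $v-A$. The hybrid guarantee in Section 1 is also a profile.

**Theorem 2.** *Fix either class and suppose $\Delta\ge0$. SurplusBand is $r$-robust for every $\mu\in[0,\Delta]$. For every profile $\psi$, the following are equivalent:*

1. *Some $r$-robust policy in the class achieves $\psi$.*
2. *$\psi(v(\omega))\le w(\omega)$ for every burst train $\omega$.*
3. *SurplusBand with $\mu=0$ achieves $\psi$.*

*Proof idea.* We split an arbitrary run into pieces. A dual bound on the offline optimum shows that each piece either loses nothing or does at least as well as one letter of (3). The letters spell a train $\omega$ with $\mathrm{Alg}\ge w(\omega)$ and $\mathrm{Opt}-\mathrm{Alg}\le v(\omega)-w(\omega)$. These two inequalities transfer any profile from the train to the run.

**Corollary 1.** *A class contains an $r$-robust policy if and only if $\Delta\ge0$. Its optimal consistency and optimal additive loss are then, respectively,*
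$$
\inf_{n\ge0}\frac{w(\mathsf C^n\mathsf P)}{n\ell+B}\qquad\text{and}\qquad\sup_{\text{burst trains }\omega}\{v(\omega)-w(\omega)\}.
$$
*SurplusBand with $\mu=0$ attains both.*

For deterministic policies, the condition $\Delta\ge0$ recovers the known ratio $\eta=\max_{x\in K}\min\{\rho(x)/\ell,\ F(x)/B\}$.

**Example.** Take $\ell=20$ and $r=0.425$, a setting from the experiments of Chen et al. (2025). For deterministic policies, $\Delta=84.75$ and $D(20)=32$, so no $\mathsf P$ loses anything. The floors along $\mathsf{CCC}\cdots$ are $5,5,5,4,4,3,3,2,2,1,1,\dots$, and a floor of $\theta$ loses $\theta-1$. The optimal additive loss is therefore exactly $24$, where (1) gives about $19{,}649$. The optimal consistency is $328/350\approx0.937$, attained on $\mathsf C^7\mathsf P$, whereas $\beta(r)=0.8$.

## 6. The Frontier for Large Patience Limits

### 6.1. The Optimal Profile

Let $\eta_\infty=(\sqrt5-1)/2$, the limit of $\eta$ as $\ell\to\infty$. Fix $r\in(0,\eta_\infty)$, and put $\epsilon=\eta_\infty-r$ and $y_0=\sqrt{1-r}$. For $y\in[y_0,1]$, define

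$$
V(y)=\frac12+y-y_0+r\ln\frac{y-r}{y_0-r},\qquad
\psi_r(V(y))=rV(y)+\frac{y^2-\big[r-\sqrt{y^2-r^2}\,\big]_+^2}{2}.
$$

Set $\psi_r(V)=\min\{V,\psi_r(1/2)\}$ for $V<1/2$. Set $\psi_r(V)=V-\Psi(r)$ for $V\ge V(1)$, where

$$
\Psi(r)=(1-r)\Big(1-\sqrt{1-r}+r\ln\frac{1-r}{\sqrt{1-r}-r}\Big)-\frac r2 .
$$

In this section, $C$ and $\ell_0$ depend only on $r$.

**Theorem 3.** *For every $\ell\ge\ell_0$, the following hold.*

*(a) Deterministic SurplusBand with $\mu=0$ is $r$-robust. Under perfect predictions, it earns at least $\ell^2\psi_r(\mathrm{Opt}/\ell^2)-C\ell$.*

*(b) For every $V>0$, there is a sequence with $|\mathrm{Opt}-V\ell^2|\le\ell$ on which every $r$-robust randomized policy earns at most $\ell^2\psi_r(V)+C\ell$ under a perfect prediction.*

*Proof idea.* During a run of $\mathsf C$'s, the normalized reward rate $y$ follows $y'=1-r/y$. Surplus permits a shorter queue, and a shorter queue produces surplus faster. To leading order, a $\mathsf P$ inside a train is never more harmful than a run of $\mathsf C$'s with the same offline value. Hence the trains $\mathsf C^n\mathsf P$ determine the profile.

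**Corollary 2.** *In either class, the optimal additive loss is $\Psi(r)\ell^2+O(\ell)$ and the optimal consistency is $c(r)+O(1/\ell)$, where*
$$c(r)=\min_{y\in[y_0,1]}\frac{\psi_r(V(y))}{V(y)}.$$
*As $\epsilon\downarrow0$, we have $\Psi(r)=(\sqrt5-2)\ln(1/\epsilon)+O(1)$ and $c(r)=r+\Theta(\sqrt\epsilon)$.*

### 6.2. Prediction Errors

With no reserve, a wrong forecast can exhaust the surplus needed to shorten the queue again. A reserve of $\Delta/2$ prevents this without changing the leading term of the additive loss.

**Theorem 4.** *For every $\ell\ge\ell_0$ and every realized and predicted sequence, deterministic SurplusBand with $\mu=\Delta/2$ satisfies*
$$
\mathrm{Alg}\ \ge\ \max\Big\{r\,\mathrm{Opt},\ \mathrm{Opt}-\Psi(r)\ell^2-C\ell-\frac{\ell\varphi}{\epsilon}\Big\}.
$$

**Comparison with Q-FRACwP and AdaSwitch.** In our deterministic notation, $\beta(r)=\min\{\rho(\theta(0))/\ell,\ F(m)/B\}$. This is the bound that (3) yields if the floor is frozen at $\theta(0)$ and the ceiling at $m$. Table 1 compares the guarantees.

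**Table 1.** Perfect-prediction guarantees as $\ell\to\infty$. Losses are in units of $\ell^2$.

| $r$ | Q-FRACwP consistency | Optimal consistency | AdaSwitch loss bound | Optimal loss |
|---|---|---|---|---|
| 0.4 | 0.775 | 0.944 | 45.9 | 0.048 |
| 0.5 | 0.707 | 0.896 | 84.7 | 0.117 |
| 0.6 | 0.632 | 0.774 | 554.5 | 0.450 |

## 7. Managerial Interpretation and Implementation Considerations

**Robustness as a start-up cost.** Under sustained demand, a robust firm must first build a backlog in case demand stops. For large $\ell$, it can return to immediate service after about $(V(1)-1/2)\ell$ periods, which is $0.73\ell$ at $r=1/2$.

**Forecast length.** SurplusBand reads only the next $\ell-1$ predicted counts. By Theorem 2, a longer forecast cannot improve any profile.

**Computation.** Serving the newest waiting request is offline optimal for every endpoint (Keskinocak et al. 2001; Chen et al. 2025, Lemma 2). Simulating this rule maintains $G_t$, so each period takes $O(\ell)$ arithmetic operations.

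## 8. Conclusion and Future Directions

For OLTQ, the trade-off among robustness, consistency, and instance scale is determined by the recursion (3), and one algorithm attains all of it. Three questions remain open. The first is the best error coefficient compatible with the loss $\Psi(r)\ell^2$. The second is whether the entire profile $\psi_r$ is compatible with a bound linear in $\varphi$. The third is whether caching and reusable resource allocation have similarly small families of extremal instances.

---

# Electronic Companion

## EC.1. Supplementary Proofs for Sections 3 and 4

### EC.1.1. Proof of Lemma 1

(a) Let $N_t$ count the period-$t$ arrivals that receive a slot with positive reward, and set $X_t=[X_{t-1}-1]_++N_t$. By induction, at least $X_t$ accepted requests have arrived by period $t$ and are processed in period $t$ or later. They occupy distinct slots in $[t,t+\ell-1]$, so $X_t\le\ell$. At least $[X_t-1]_+$ of them wait beyond period $t$. Since $\sum_tN_t=\sum_t\mathbb I(X_t\ge1)$, the reward is at most
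$$\ell\sum_tN_t-\sum_t[X_t-1]_+=\sum_t\rho(X_t).$$
Equality holds if every accepted request takes the earliest free slot.

(b) Draw one uniform $\xi\in[0,1)$ and set $X_t=\lfloor x_t+\xi\rfloor$. This rounding is monotone. It commutes with adding an integer and with the map $x\mapsto[x-1]_+$. Hence $(X_t)$ is an integer queue path, which we follow using the earliest free slots. Because $\rho$ is linear between consecutive integers, $\mathbb E\rho(X_t)=\rho(x_t)$. ∎

### EC.1.2. Proof of Theorem 1

Fix an $r$-robust policy in the class and a prediction. Let $(X_t)$ be as in Lemma 1(a). In this subsection, write $x_t=\mathbb EX_t$ and $\sigma_t=\mathbb E\sum_{s<t}\rho(X_s)-rG_{t-1}$. In either class, $x_t\ge1$ implies $x_t\in K$.

**Lemma EC.1.** *If $t$ is a burst, then $\sigma_t\ge-\Delta$ and $\mathbb E\rho(X_t)\le\rho(\theta(\sigma_t))$. If $e_t\ge1$ and $\sigma_t\ge-\Delta$, then $\mathbb EF(X_t)\le F(h(\sigma_t))$.*

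*Proof.* Make every period after $t$ a burst. This does not change $X_1,\dots,X_t$. Truncating the sequence after a burst $u\ge t$ gives a finite instance with optimum $G_{u-1}+B$. Robustness on that instance and concavity of $F$ give

$$\sigma_u+F(x_u)\ge rB.\tag{EC.1}$$

For every $u\ge t$, the inequality $\rho(x)\le\ell+1-x$ and the identity $G_u=G_{u-1}+\ell$ give

$$\sigma_{u+1}\le\sigma_u+\bar m-x_u.\tag{EC.2}$$

Suppose that $\sigma_u<-\Delta$ at a burst $u\ge t$. By (EC.1), the number $x^\circ=\min\{x\in K:F(x)\ge rB-\sigma_u\}$ exists. It exceeds $m$ and therefore exceeds $\bar m$. By induction using (EC.1) and (EC.2), the mean queue is at least $x^\circ$ from period $u$ onward, and the surplus falls by at least $x^\circ-\bar m$ per period. This eventually contradicts (EC.1), because $F\le B$. Hence $\sigma_u\ge-\Delta$ at every burst $u\ge t$.

The bound on $\mathbb E\rho(X_t)$ is trivial if $\theta(\sigma_t)=1$. Otherwise (EC.1) gives $x_t\ge\theta(\sigma_t)$, so $\mathbb E\rho(X_t)\le\ell+1-x_t\le\rho(\theta(\sigma_t))$.

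For the last claim, concavity shows that it suffices to prove $x_t\le h(\sigma_t)$. This is clear if $x_t\le m$. Otherwise $k=\lceil x_t-\bar m\rceil\ge1$. Since $x_{t+j}\ge x_t-j$, inequality (EC.2) gives $-\Delta\le\sigma_{t+k}\le\sigma_t-D(x_t)$, as required. ∎

A burst in period 1 gives $\Delta\ge0$. On a train, serving the latest burst in every period attains the largest possible reward in each slot. Thus $G=v(\omega')$ at the end of each prefix $\omega'$, and $\mathrm{Opt}=v(\omega)$.

Suppose that the expected sum of $\rho(X_s)$ over a prefix $\omega'$ is at most $w(\omega')$. The next letter starts at a burst $t$ with $\sigma_t\le w(\omega')-rv(\omega')$. It contributes $\mathbb E\rho(X_t)$ if it is $\mathsf C$, and $\mathbb EF(X_t)$ if it is $\mathsf P$. By Lemma EC.1 and monotonicity, this is at most the increment in (3). Induction completes the proof. ∎

## EC.2. Supplementary Proofs for Section 5

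From now on, $(x_t)$ is the path of SurplusBand. Write $u_t=\min\{x_t,1\}$ for the amount served, $q_t=[x_t-1]_+$ for the amount carried over, and $n_t=x_t-q_{t-1}$ for the amount admitted. Note that $1\le z_t\le h_t$ and $\theta_t\le m\le h_t$, so $x_t\le h_t$. If $n_t<e_t$, then $x_t=\max\{\theta_t,z_t\}$.

### EC.2.1. Feasibility and Robustness

**Lemma EC.2.** *For every $t$:*

*(i) $\sigma_t\ge\mu-\Delta$;*

*(ii) $q_{t-1}\le\max\{\theta_t,z_t\}$;*

*(iii) $Q_t:=\sum_{s<t}\rho(x_s)+F(x_t)\ge rO_t$;*

*(iv) if $x_t\ge1$, then $h_{t+1}\ge h_t-1$.*

Parts (i) and (ii) show that the algorithm is well defined and generates a queue path. Part (iii), at the last arrival period, is $r$-robustness.

*Proof.* Parts (i) and (ii) hold at $t=1$, and $Q_0=O_0=0$. We proceed by induction.

*Part (iii) at $t$.* If $x_t\ge\theta_t$, then $F(x_t)\ge rB-\sigma_t$, so $Q_t\ge r(G_{t-1}+B)\ge rO_t$. Otherwise all arrivals are admitted and $x_t\le m$. Then
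$$Q_t-Q_{t-1}=\sum_{j=0}^{e_t-1}\rho(x_t-j)\ge r\ell e_t\ge r(O_t-O_{t-1}).$$

*Part (i) at $t+1$ and part (iv).* If $x_t<1$, then $\sum_{s\le t}\rho(x_s)=Q_t\ge rG_t$, so $\sigma_{t+1}\ge0$. If $x_t\ge1$, then (2) gives $\sigma_{t+1}\ge\sigma_t+\bar m-x_t\ge\sigma_t-[h_t-\bar m]_+$. Therefore
$$\sigma_{t+1}-\mu+\Delta\ge D(h_t)-[h_t-\bar m]_+=D(h_t-1)\ge0,$$
which proves both claims.

*Part (ii) at $t+1$.* We may assume $x_t>2$. If $x_t\le z_t$, a maximizing index $k$ for $z_t$ is at least $2$. Using the index $k-1$ and part (iv) gives $z_{t+1}\ge z_t-1\ge q_t$.

Otherwise $x_t\le\theta_t$. For any $x\in K$ with $x<q_t$, we have $x+1<\theta_t$, and hence
$$F(x)=F(x+1)-\rho(x+1)<rB-\sigma_t-\rho(x_t)\le rB-\sigma_{t+1}.$$
Thus $\theta_{t+1}\ge q_t$. ∎

### EC.2.2. Decomposing a Run

The next lemma allows prediction errors so that it also serves Theorem 4.

**Lemma EC.3.** *The periods $1,\dots,M+1$ can be partitioned into consecutive pieces starting at $a_1<a_2<\cdots$. Piece $i$ has a reward $A_i$, equal to the sum of $\rho(x_t)$ over its periods, and numbers $U_i$ and $\chi_i\ge0$ such that*

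$$
\sum_i\chi_i\le\varphi,\qquad G_{a_i-1}\le\sum_{j<i}U_j,\qquad \mathrm{Opt}\le\sum_iU_i,\tag{EC.3}
$$
$$
A_i\ge w_i-\ell\chi_i,\qquad U_i-A_i\le v_i-w_i+\ell\chi_i.\tag{EC.4}
$$

*Here $(w_i,v_i)$ is $(0,0)$, $(\rho(\theta_{a_i}),\ell)$, or $(F(h_{a_i}),B)$, and the piece has type $\mathsf N$, $\mathsf C$, or $\mathsf P$, respectively. Every piece of type $\mathsf C$ is followed, not necessarily immediately, by one of type $\mathsf P$.*

*Proof.* We form small intervals called atoms, assign charges to prediction errors, and then group the atoms into pieces.

**Atoms.** Let $a$ be the first period not yet in an atom. If $x_a\le\theta_a$, then $\{a\}$ is a *singleton*. Otherwise $1<x_a\le z_a$, and we let $k\ge2$ attain the maximum defining $z_a$. The atom is then an *episode* $[a,a']$. It ends at the first period with queue length at most $1$, or at $a+k-1$ if that is earlier. Any period with $x_t\le1$ ends its atom.

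Every episode satisfies

$$
\sum_{s=a+1}^{a'}(e_s-n_s)+q_{a'}\le\sum_{s=a+1}^{a'}[e_s-e_s^*]_+.\tag{EC.5}
$$

To see this, let $\hat x_t=x_a-(t-a)+\sum_{s=a+1}^te_s^*$ be the planned queue. For $t\in(a,a']$,
$$\sum_{s=a+1}^t(e_s-n_s)+x_t-\hat x_t=\sum_{s=a+1}^t(e_s-e_s^*).$$
Lemma EC.2(iv) gives $h_t\ge h_a-(t-a)$, so the index $k-(t-a)$ shows that $z_t\ge\hat x_t$.

If $q_{a'}>0$, then $a'=a+k-1$ and $\hat x_{a'}\le1$, and the identity at $t=a'$ gives (EC.5). If $q_{a'}=0$, use the identity at the last period $t\in(a,a']$ with $n_t<e_t$, where $x_t\ge z_t\ge\hat x_t$. If there is no such period, the left side of (EC.5) is zero.

**Charges.** Call $\tau$ a *refusal* if it begins an atom and $n_\tau<e_\tau$. If $\tau$ is the latest refusal at or before $t$, define the idle charge
$$\iota_t=\big[\min\{1,\ \tau+h_\tau-t\}-u_t\big]_+.$$
Set $\iota_t=0$ before the first refusal. The *charge* of period $t$ is $\iota_t$, plus $e_t-n_t$ if $t$ is not a refusal, plus $q_t$ if $t$ ends an episode. By (EC.5), the last two kinds of charge total at most $\sum_{s\le M}[e_s-e_s^*]_+$.

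Fix a refusal $\tau$. Let $t\ge\tau$ be the last period before the next refusal with $\iota_t>0$, if there is one. Then $k=t-\tau+1\le\ell$, so $t\le M$. Also $q_t=0$, and $\iota_s=1-u_s$ for $\tau\le s<t$. Since $x_\tau\ge z_\tau$,

$$
\sum_{s=\tau}^t\iota_s=\min\{k,h_\tau\}-x_\tau-\sum_{s=\tau+1}^tn_s\le\sum_{s=\tau+1}^t(e_s^*-n_s)\le\sum_{s=\tau+1}^t[e_s^*-e_s]_+.
$$

The last step uses (EC.5), because $[\tau,t]$ is a union of atoms with no refusal after $\tau$. These intervals are disjoint for different refusals. Hence all charges total at most $\varphi$. We take $\chi_i$ to be the total charge in piece $i$.

**Phases and the offline bound.** Call a period $f$ *closing* if $x_f<1$ and the latest refusal $\tau\le f$, if any, satisfies $\tau+h_\tau-f<1$. Period $M+1$ is closing. In every nonclosing period, $1-u_t=\iota_t$. Split $[1,M+1]$ after each closing period into *phases*. Each phase is a union of atoms.

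For each phase $[t_0,f]$ separately, we will choose integers $d_t\in[0,\ell]$ with $d_{t+1}\le d_t+1$. Continue them beyond $f$ by $d_{t+1}=\min\{\ell,d_t+1\}$. A request that arrives in period $s$ of the phase and is processed in period $t$ earns at most $(\ell-d_t)+d_s$.

For a piece, let $U$ be the sum of $\ell-d_t+e_td_t$ over its periods. If it is the last piece of its phase, add the tail $\sum_{t>f}(\ell-d_t)$. Bounding the reward from each phase's requests separately proves the two offline bounds in (EC.3).

The relations $\rho(x_t)=\ell u_t-q_t$ and $q_t-q_{t-1}=n_t-u_t$ give

$$
\ell-d_t+e_td_t-\rho(x_t)=(1-u_t)(\ell-d_t)+(e_t-n_t)d_t+q_t(d_t+1)-q_{t-1}d_t.
$$

Call $t$ a *break* if it ends a piece or if $d_{t+1}<d_t+1$. Our pieces of types $\mathsf N$ and $\mathsf P$ will have two properties:

- $d_t=0$ at every refusal.
- Every break is either $f$, or the end of an episode at which $d_t<\ell$.

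Sum the identity over such a piece. The positive $q$-terms cancel except at breaks, where they are zero or at most $\ell$ times a charge. The rejection terms and the idle terms of nonclosing periods are also at most $\ell$ times their charges. The idle term of $f$ and the tail add up to $B-F(d_f+x_f)$. Therefore

$$
U-A\le\begin{cases}\ell\chi,&\text{if the piece does not contain }f,\\ \ell(\chi-\iota_f)+B-F(d_f+x_f),&\text{if it does.}\end{cases}\tag{EC.6}
$$

**Pieces.** Suppose first that the phase has no refusal and $f-t_0<\ell$. Make it one piece of type $\mathsf N$, with $d_t=\ell-(f-t)$. Since $d_f=\ell$, inequality (EC.6) gives (EC.4).

Otherwise, let $[a,a']$ be the last atom of the phase for which $a$ is a refusal or $f-a\ge\ell$. Each earlier episode is a piece of type $\mathsf N$, with $d_t$ equal to the time since its start. Again (EC.6) gives (EC.4). Each earlier singleton $\{t\}$ is a piece of type $\mathsf C$, with $d_t=0$. For it, $U=\ell$ and $A=\rho(x_t)\ge\rho(\theta_t)-\ell\iota_t$, which gives (EC.4).

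The remaining interval $[a,f]$ is a piece of type $\mathsf P$. Set
$$d_t=t-a\ \text{ on }[a,a'],\qquad d_t=\min\{t-a,\ \ell-(f-t)\}\ \text{ on }(a',f].$$
By the choice of the atom, $(a,f]$ contains no refusal and $f-a'\le\ell$. Hence $d_t\in[0,\ell]$. The only possible break before $f$ is $a'$. Such a break requires $f-a>\ell$, which forces $a'>a$, so the atom is an episode. Thus (EC.6) applies, with $d_f=\min\{f-a,\ell\}$.

Put $b=d_f+x_f$. For $f-d_f\le t<f$, we have $\max\{1,x_t\}\le x_f+f-t$, because the queue falls by at most one per period. Hence $\rho(x_t)\ge\rho(x_f+f-t)-\ell\iota_t$. Summing these bounds and adding $\rho(x_f)$ gives
$$A\ge F(b)-\ell(\chi-\iota_f).$$

To obtain (EC.4), it remains to show that $F(b)\ge F(h_a)-\ell\iota_f$. If $f-a\ge\ell$, then $F(b)=B$. Otherwise $a$ is the latest refusal before the closing period $f$, so $\iota_f=[h_a-b]_+$. The claim follows because $F$ is increasing and $\ell$-Lipschitz on $[0,\ell]$. ∎

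Since $A_j-rU_j=(1-r)A_j-r(U_j-A_j)$, the lemma implies

$$
\sigma_{a_i}\ge\sum_{j<i}(w_j-rv_j-\ell\chi_j).\tag{EC.7}
$$

### EC.2.3. Proofs of Theorem 2 and Corollary 1

Robustness follows from Lemma EC.2. Statement 1 implies statement 2 by Theorem 1, and statement 3 implies statement 1.

Assume statement 2, take $\mu=0$, and let the prediction be perfect. All $\chi_i$ then vanish. Let $\omega$ list the types of the pieces, omitting $\mathsf N$. By (EC.7), monotonicity, and induction, each $w_i$ is at least the corresponding increment in (3). Hence
$$\mathrm{Alg}\ge w(\omega),\qquad\mathrm{Opt}-\mathrm{Alg}\le v(\omega)-w(\omega).$$

If $\omega$ is empty, then $\mathrm{Alg}=\mathrm{Opt}\ge\psi(\mathrm{Opt})$. Otherwise $\omega$ ends in $\mathsf P$, so $w(\omega)\ge\psi(v(\omega))$. If $\mathrm{Opt}\le v(\omega)$, the first inequality and monotonicity of $\psi$ give $\mathrm{Alg}\ge\psi(\mathrm{Opt})$. If $\mathrm{Opt}>v(\omega)$, the second inequality and the Lipschitz property give
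$$\mathrm{Alg}\ge\psi(v(\omega))+\mathrm{Opt}-v(\omega)\ge\psi(\mathrm{Opt}).$$
This proves statement 3.

For the corollary, apply Theorems 1 and 2 with the profiles $cv$ and $v-A$. Every train is a concatenation of words $\mathsf C^n\mathsf P$. The surplus in (3) is nonnegative, so monotonicity gives $w(\omega\omega')\ge w(\omega)+w(\omega')$. Hence these words suffice for the infimum of $w/v$. ∎

## EC.3. Supplementary Proofs for Section 6

Throughout this section, $\ell$ is sufficiently large and implied constants depend only on $r$. Define
$$\delta=1-r-r^2=\epsilon(1+\eta_\infty+r),\qquad Y(s)=\min\{1,\sqrt{r^2+s}\},\qquad\kappa(s)=\tfrac12[r-\sqrt s]_+^2,$$
$$\Phi(s)=\int_\delta^s\frac{1-Y(u)}{2(Y(u)-r)}\,du\qquad(s\ge\delta/2).$$
The function $\Phi$ is concave and nondecreasing, and it is constant for $s\ge1-r^2$. Its derivative is bounded and Lipschitz.

Along any solution of $S'=2(Y(S)-r)$, we have $(\Phi(S))'=1-Y(S)$, and therefore

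$$
S(T)-S(0)=2(1-r)T-2\big[\Phi(S(T))-\Phi(S(0))\big].\tag{EC.8}
$$

### EC.3.1. One-Step Estimates

The first lemma compares a $\mathsf P$ with a run of $\mathsf C$'s of the same offline value.

**Lemma EC.4.** *Let $0\le\nu\le\delta/2\le s$ and $\kappa=\kappa(s-\nu)$. Then $\Phi(s+1-r-2\kappa)-\Phi(s)\ge\kappa$.*

*Proof.* Put $\zeta=\sqrt{s-\nu}$ and $y=\sqrt{r^2+s}$. We may assume $\zeta<r$. Start $S$ at $s$, and let
$$J=\int_0^{1/2}\big(1-Y(S(t))\big)\,dt=\Phi(S(1/2))-\Phi(s).$$
By (EC.8), $S(1/2)=s+1-r-2J$. Since $\Phi$ is nondecreasing, it suffices to prove $J\ge\kappa$.

*Case 1: $y+r\le1$ or $\zeta\ge2r/3$.* We claim that $r-\zeta\le\min\{1-y,\ 1/2\}$. Under the first condition, this follows from $r\le y$. Under the second, $r-\zeta\le r/3$, and
$$y-\zeta\le\sqrt{13r^2/9+\delta/2}-2r/3\le1-r.$$
The first inequality holds because $\sqrt{r^2+\nu+\zeta^2}-\zeta$ decreases in $\zeta$. The second is equivalent to $5r^2+r\le3$, which holds for $r\le2/3$. Since $Y(S)$ grows at rate at most one,
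$$J\ge\int_0^{r-\zeta}(r-\zeta-t)\,dt=\kappa.$$

*Case 2: $y+r>1$ and $\zeta<2r/3$.* Here $S'\le2S/(\sqrt{r^2+S}+r)\le2S$, so $S(1/2)\le3s$. Therefore
$$1-r-2J\le2\nu+2\zeta^2\le\delta+2r\zeta-\zeta^2=1-r-2\kappa.\qquad∎$$

Now let $(\mu,\nu)$ be either $(0,0)$ or $(\Delta/2,\delta/2)$. On $[1,\ell]$ we have $F(x)=\frac12(\ell^2-\rho(x)^2)+O(\ell)$, so $2\Delta/\ell^2=\delta+O(1/\ell)$. In particular, $\Delta>0$. Define the *scaled surplus*

$$s=\nu+\frac{2(\sigma+\Delta-\mu)}{\ell^2}=\delta+\frac{2\sigma}{\ell^2}+O(1/\ell).$$

We only need $\sigma\ge0$ when $\mu=0$, and $\sigma\ge-\Delta/2$ when $\mu=\Delta/2$. In both cases $s\ge\delta/2$.

For $g\ge0$, we have $g^2/2\le D(\bar m+g)\le(g+1)^2/2$. Hence $h(\sigma-\mu)=\ell\min\{1,\ 1-r+\sqrt{s-\nu}\}+O(1)$. Together with the estimate for $F$, this gives, in either class and uniformly in $s$,

$$
\frac{\rho(\theta(\sigma))}{\ell}=Y(s)+O(1/\ell),\qquad\frac{F(h(\sigma-\mu))}{\ell^2}=\frac12-\kappa(s-\nu)+O(1/\ell).\tag{EC.9}
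$$

**Lemma EC.5.** *There is a constant $C_1$ such that $\Phi^\pm(s)=\Phi(s)\pm(C_1/\ell)\min\{s,3\}$ has the following property. Let $(w,v)$ be $(\rho(\theta(\sigma)),\ell)$ or $(F(h(\sigma-\mu)),B)$, and let $\gamma=2(w-rv)/\ell^2\in[0,2]$. Then*
$$(v-w)/\ell^2\le\Phi^+(s+\gamma)-\Phi^+(s).$$
*For the first pair, also $(v-w)/\ell^2\ge\Phi^-(s+\gamma)-\Phi^-(s)$.*

*Proof.* If $s\ge1$, then $\sigma\ge rB$ and $D(\ell)\le r^2\ell^2/2\le\sigma+\Delta-\mu$. Hence $\theta=1$, $h=\ell$, and $w=v$, so the claims hold.

Let $s<1$, so that $s+\gamma\le3$. For the first pair, (EC.9) gives $\gamma=2(Y(s)-r)/\ell+O(\ell^{-2})=\Theta(1/\ell)$ and
$$(v-w)/\ell^2=\gamma\Phi'(s)+O(\ell^{-2})=\Phi(s+\gamma)-\Phi(s)+O(\gamma/\ell).$$
For the second pair, write $\kappa=\kappa(s-\nu)$. Then $\gamma=1-r-2\kappa+O(1/\ell)\ge\delta/2$, and Lemma EC.4 gives
$$(v-w)/\ell^2=\kappa+O(1/\ell)\le\Phi(s+\gamma)-\Phi(s)+O(\gamma/\ell).\qquad∎$$

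### EC.3.2. Proofs of Theorem 3 and Corollary 2

**The limiting profile.** Let $S(0)=\delta$ and $y=Y(S(T))$. While $y<1$, we have $y'=1-r/y$, so $T+1/2=V(y)$. By (EC.8), $\Phi(S(T))=(1-r)V(y)-y^2/2$ in this range. It follows that $\sup\Phi=\Psi(r)$ and, for every $T\ge0$,

$$
T+\tfrac12-\psi_r(T+\tfrac12)=\Phi(S(T))+\kappa(S(T)).\tag{EC.10}
$$

When $S\ge r^2$, the right side has derivative $1-y$. When $S<r^2$, its derivative is $1-r-r\sqrt S/(y+r)\ge1-3r/2$. Both lie in $[0,1]$, so $\psi_r$ is a profile.

**Burst trains.** Take $\mu=\nu=0$ and a train $\omega=\omega'\mathsf P$. Let $T=v(\omega')/\ell^2$ and $L=(v(\omega')-w(\omega'))/\ell^2$. The scaled surplus after $\omega'$ is
$$s=\delta+2(1-r)T-2L+O(1/\ell).$$

Summing Lemma EC.5 over the letters of $\omega'$ gives $L\le\Phi(s)+O(1/\ell)$. With (EC.8), this yields
$$s+2\Phi(s)\ge S(T)+2\Phi(S(T))-O(1/\ell).$$
Hence $s\ge S(T)-O(1/\ell)$. Comparing the formula for $s$ with (EC.8) then gives $L\le\Phi(S(T))+O(1/\ell)$. By (EC.9), the final letter loses at most $\ell^2\kappa(S(T))+O(\ell)$. Thus (EC.10) gives, uniformly over all trains,

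$$
w(\omega)\ge\ell^2\psi_r\big(v(\omega)/\ell^2\big)-O(\ell).\tag{EC.11}
$$

For $\omega'=\mathsf C^n$, the second part of Lemma EC.5 reverses each of these inequalities. So (EC.11) is an equality up to $O(\ell)$ on the trains $\mathsf C^n\mathsf P$.

**The theorem.** Part (a) follows from (EC.11) and Theorem 2, applied to the profile $\ell^2\psi_r(v/\ell^2)-C\ell$. For part (b) with $V\ge1/2$, apply Theorem 1 to a train $\mathsf C^n\mathsf P$ with $|n\ell+B-V\ell^2|\le\ell$.

For $V<1/2$, take $k\ge1$ arrivals in period 1 and none later, where $|F(k)-V\ell^2|\le\ell$. By Lemma EC.1 and (EC.9), the reward is at most $\min\{F(k),F(h(0))\}=\ell^2\psi_r(V)+O(\ell)$.

**The corollary.** The formulas for loss and consistency follow from Corollary 1, (EC.11), and its equality case. The minimum defining $c(r)$ can be restricted to $V\le V(1)$ because $\psi_r(V)/V$ increases beyond that point.

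As $\epsilon\downarrow0$, we have $y_0-r=\Theta(\epsilon)$ and $r(1-r)=\sqrt5-2+O(\epsilon)$, with absolute constants. This gives the expansion of $\Psi$.

For $c(r)$, note that $y^2-[r-\sqrt S]_+^2\ge2r\sqrt S$, with equality when $S\le r^2$. While $y<1$, we have $S'=2S/(y+r)\ge S$. Hence $2V(y)\le1+2\ln(S/\delta)\le4\sqrt{S/\delta}$, and so $c(r)-r\ge r\sqrt\delta/2$. For $r\ge1/2$, evaluating at $y_0$ gives $c(r)-r\le2r\sqrt\delta$. ∎

### EC.3.3. Proof of Theorem 4

Robustness is part of Theorem 2. Take $(\mu,\nu)=(\Delta/2,\delta/2)$ and the pieces of Lemma EC.3. Let $s_i$ be the scaled surplus at $a_i$. Lemma EC.2(i) gives $s_i\ge\delta/2$. Define
$$\gamma_i=\frac{2(w_i-rv_i)}{\ell^2}\ge0,\qquad\hat s_1=s_1,\qquad\hat s_{i+1}=\hat s_i+\gamma_i-\frac{2\chi_i}{\ell}.$$
By (EC.7), $\hat s_i\le s_i$.

Extend $\Phi^+$ linearly to the left of $\delta/2$, with slope $p=\Phi'(\delta/2)+C_1/\ell$. The extension is concave, nondecreasing, and $p$-Lipschitz. Lemma EC.5, whose conclusion is trivial for type $\mathsf N$, and concavity give

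$$
\frac{v_i-w_i}{\ell^2}\le\Phi^+(s_i+\gamma_i)-\Phi^+(s_i)\le\Phi^+(\hat s_i+\gamma_i)-\Phi^+(\hat s_i)\le\Phi^+(\hat s_{i+1})-\Phi^+(\hat s_i)+\frac{2p\chi_i}{\ell}.
$$

We have $\Phi^+(s_1)=O(1/\ell)$ and $\sup\Phi^+=\Psi(r)+O(1/\ell)$. Summing over $i$ and using (EC.3) and (EC.4) yields
$$\mathrm{Opt}-\mathrm{Alg}\le\Psi(r)\ell^2+O(\ell)+(1+2p)\ell\varphi.$$

Finally, let $y_1=Y(\delta/2)$, so that $y_1^2=(1-r+r^2)/2\le1/2$. Then $(1-r)(y_1+r)\le(1+y_1)^2/4<3/4$. Since $\delta>1.6\epsilon$,
$$1+2\Phi'(\delta/2)=\frac{1-r}{y_1-r}=\frac{2(1-r)(y_1+r)}{\delta}<\frac{15}{16\epsilon}.$$
Hence $1+2p\le1/\epsilon$ for all sufficiently large $\ell$. ∎
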